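# Gradient Flow Misses the Pairing Transition in High Dimension: A Sharp Restart Law for Shared Linear Encoders at Equal Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the paired-filter linear–Gaussian model with $r$ outputs, equal principal cosine $s\in(0,1)$ and noise variance $v$. Its best shared encoder of rank $p\le 2r$ is known to pair rank units below a threshold $s^\star$ and to spread them above it. We determine how often population gradient flow finds each allocation from a uniformly random subspace of $\mathbb R^d$.

For $s<1/(1+v)$, every feasible number $t$ of pairs gives a family of local minima. When $d\ge Cr$, the flow reaches that family with probability

$$(d/r)^{-\gamma\,t(r-p+t)/2}\,e^{O(r^2)},\qquad \gamma=\frac{2s(1+v-s)}{(1-s)(2+v)},$$

where the constants depend only on $s$ and $v$. Hence, for fixed $r$ and $d\to\infty$, the flow spreads at every $s\in(0,1)$ and shows no transition. For $s<s^\star$, even $p=r$ and $d\ge Cr$, reaching the optimum takes $(d/r)^{\gamma r^2/8}e^{O(r^2)}$ restarts. In contrast, for fixed $r$ and $s\ne s^\star$, training one column at a time reaches the optimum at every rank with probability tending to one as $d\to\infty$.

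## 1 Introduction

### 1.1 Learning a shared linear encoder with paired task filters

A linear encoder shared by two modalities must divide its rank among the coordinates of their common target. Anonymous (2027), cited below as [RF], found the best division in a Gaussian model whose task filters are paired with equal overlap $s$. Below an explicit threshold $s^\star$, the best encoder spends two rank units on as many coordinates as possible. Above it, the encoder spreads its rank over as many coordinates as possible.

[RF] also reports that randomly initialized encoders match this frontier within .0233 nats. That experiment uses Powell's method with four restarts in dimension six. No theorem about optimization accompanies it.

We ask how far the agreement between learned and optimal encoders extends: *with what probability does gradient flow from a random subspace reach each allocation?* In high dimension, the directions common to the two filters are learned first, and they are never released. An additional pair forms only if the initial overlap with those directions is almost rank deficient. The exponent in our law is the product of the required precision and the codimension of that rank condition.

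### 1.2 Main contributions

1. **A second threshold.** Theorem 1 lists all local minima for $s\ne s^\circ:=1/(1+v)$. Below $s^\circ$, every feasible allocation is locally optimal. Above it, almost every trajectory reaches the frontier.
2. **A sharp restart law.** For $s<s^\circ$ and $d\ge Cr$, Theorem 2 determines the probability of every basin up to a factor $e^{O(r^2)}$, uniformly in $r,p,t,d$. For fixed $r$, this gives its exact order in $d$.
3. **Narrow and widened encoders.** For $s<s^\circ$ and $p\le cr$, the flow spreads with high probability even when $d=2r$ (Proposition 3). For $s<s^\star$, fixed $r$, $2\le p\le 2r-2$ and $d\to\infty$, training a wider encoder and pruning it succeeds exactly from width $r+\lfloor p/2\rfloor$ on (Corollary 2).
4. **A schedule that recovers the transition.** For fixed $r$, $s\ne s^\star$ and $d\to\infty$, columnwise training attains the whole frontier (Proposition 4).

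Table 1: Claims and their conditions. All rows assume equal overlap $s\in(0,1)$ and the population loss.

| Claim | Result | Further conditions |
|---|---|---|
| Classification of local minima | Theorem 1 | $s\ne s^\circ$ |
| Upper bound on each basin | Theorem 2 | $d\ge Cr$ |
| Matching lower bound | Theorem 2 | $d\ge Cr$, $s<s^\circ$ |
| Spreading in every dimension $d\ge2r$ | Proposition 3 | $p\le cr$, $s<s^\circ$ |
| Columnwise training is optimal | Proposition 4 | $r$ fixed, $d\to\infty$, $s\ne s^\star$ |

**Scope.** The algorithm studied is continuous-time gradient flow on the information gap, with the readout optimized exactly. The results do not contradict the small experiment in [RF], which uses a different optimizer.

**Related work.** Section 4 discusses linear-network landscapes, incremental learning and known failures of random initialization. Section 4.1 separates the inherited tools from the new steps.

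## 2 Theoretical Foundation

### 2.1 The model, its frontier, and the flow

Throughout, $0<s<1$, $v>0$ and $1\le p\le 2r\le d$. The filters $U_A,U_B\in\mathbb R^{d\times r}$ have orthonormal columns, and $U_A^\top U_B=sI$. The inputs $X_A,X_B\sim\mathcal N(0,I_d)$ are independent. The target $Y$ is $U_A^\top X_A+U_B^\top X_B$ plus independent $\mathcal N(0,vI_r)$ noise. Put

$$a=1+s,\quad b=1-s,\quad M=v+2,\quad Q=\frac{U_A+U_B}{\sqrt{2a}},\quad T=\frac{U_A-U_B}{\sqrt{2b}}.$$

The columns of the *plus bank* $Q$ and the *minus bank* $T$ are jointly orthonormal. For an encoder $W$ with $W^\top W=I_p$, define

$$P=WW^\top,\quad A=Q^\top PQ,\quad B=T^\top PT,\quad H=aA+bB,\quad \Lambda=(MI-H)^{-1}.$$

Then $I/M\preceq\Lambda\preceq I/v$. The information about $Y$ lost by encoding both inputs with $W$ is

$$\Delta(P)=\tfrac12\log\det\big((MI-H)/v\big).$$

Call an integer $t$ *feasible* if $t_0:=\max\{0,p-r\}\le t\le\lfloor p/2\rfloor$, and set

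$$\mathcal M_t=\{QAQ^\top+TBT^\top:\ B\preceq A\text{ are projectors of ranks } t \text{ and } p-t\}.$$

An encoder in $\mathcal M_t$ has $t$ *paired*, $p-2t$ *single* and $r-p+t$ *empty* output directions. Its gap is

$$\Delta_t=(r-p+t)c_0+(p-2t)c_1,\qquad c_0=\tfrac12\log\frac Mv,\quad c_1=\tfrac12\log\frac{v+b}{v}.$$

Proposition 2 of [RF] states that $\min_P\Delta(P)=\min_t\Delta_t$. The best $t$ is $\lfloor p/2\rfloor$ for $s<s^\star$ and $t_0$ for $s>s^\star$, where

$$s^\star=1+v-\sqrt{v(v+2)}\ <\ s^\circ=\frac1{1+v}.$$

The Euclidean gradient of $\Delta$ in $W$ is $-GW$, with $G=aQ\Lambda Q^\top+bT\Lambda T^\top$. The Riemannian gradient flow is therefore

$$W'=(I-P)GW,\qquad P'=GP+PG-2PGP. \tag{1}$$

**Conventions.** Time is $\tau$, and $\|\cdot\|$ is the operator norm. Positive constants $C,c$ and the constants in $O(\cdot)$ depend only on $(s,v)$ unless stated otherwise. They may change from line to line. Eigenvalues and singular values are listed in decreasing order, and $\log_+=\max\{0,\log\}$.

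Trajectories are analytic and exist for all real $\tau$. By Rellich's theorem (Kato, 1976), the ordered eigenvalues of an analytic symmetric matrix $S(\tau)$ are piecewise analytic. Their derivatives are $u_j^\top S'u_j$ for suitable orthonormal eigenvectors $u_j$. All differential inequalities are meant almost everywhere.

### 2.2 What the landscape alone determines

The first lemma shows that a learned plus direction is never released, whatever the rest of the encoder does.

**Lemma 1 (Irreversibility).** *Let $\lambda_*=bM/(a(v+2b))$. Then $\lambda_*<1$. If $\lambda_k(A)>\lambda_*$ at some time, then $\lambda_k(A)$ is nondecreasing afterwards and tends to $1$.*

*Proof.* Let $Au=\lambda u$ with $\|u\|=1$, and put $\xi=T^\top PQu$. By (1),

$$\lambda'=2a\lambda(1-\lambda)\,u^\top\Lambda u-2b\,\xi^\top\Lambda\xi .$$

Since $\Lambda\succeq(MI-aA)^{-1}$, we have $u^\top\Lambda u\ge1/(M-a\lambda)$. Since $\xi=-T^\top(I-P)Qu$ and $\|(I-P)Qu\|^2=1-\lambda$, Cauchy–Schwarz gives $\xi\xi^\top\preceq(1-\lambda)(I-B)$. Moreover,

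$$\Lambda^{-1}=vI+a(I-A)+b(I-B)\succeq(v+b)(I-B).$$

Hence $\xi^\top\Lambda\xi\le(1-\lambda)/(v+b)$, and

$$\lambda'\ge2(1-\lambda)\left[\frac{a\lambda}{M-a\lambda}-\frac b{v+b}\right].$$

The bracket increases with $\lambda$, vanishes at $\lambda_*$, and equals $(a-b)/(v+b)>0$ at $\lambda=1$. ∎

**Lemma 2 (Dimension-free stability).** *Any two trajectories satisfy $\|P(\tau)-\widetilde P(\tau)\|\le e^{C\tau}\|P(0)-\widetilde P(0)\|$ for $\tau\ge0$. If $s<s^\circ$, there is $\eta=\eta(s,v)>0$ such that every trajectory that comes within $\eta$ of $\mathcal M_t$ converges to $\mathcal M_t$.*

*Proof.* Appendix A.

**Theorem 1 (Local minima).** *Every trajectory of (1) converges. For almost every start, the limit lies in some $\mathcal M_t$. Every local minimizer also lies in some $\mathcal M_t$. Furthermore:*

1. *If $s<s^\circ$, the local minimizers are exactly the points of $\bigcup_t\mathcal M_t$.*
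2. *If $s>s^\circ$, they are exactly the points of $\mathcal M_{t_0}$, and almost every trajectory reaches the global minimum.*

*Proof.* Appendix B.

### 2.3 The restart law

Let $P(0)$ be a uniformly random rank-$p$ projector. Define

$$\pi_t=\Pr\big(P(\infty)\in\mathcal M_t\big),\qquad \kappa_t=t(r-p+t),\qquad \gamma=\frac{(a-b)(v+b)}{bM}.$$

Among feasible $t$, only $t_0$ has $\kappa_t=0$.

**Theorem 2 (Basin probabilities).** *There is $C=C(s,v)$ such that, for $d\ge Cr$ and every feasible $t$,*

$$\pi_t\le e^{Cr^2}(d/r)^{-\gamma\kappa_t/2}.$$

*If $s<s^\circ$, then also*

$$\pi_t\ge e^{-Cr^2}(d/r)^{-\gamma\kappa_t/2}.$$

The proof bounds each basin from outside and from inside. When $d\ge 2r+p$, almost every subspace has the form

$$\operatorname{range}P=\operatorname{range}(Q\Phi+T\Psi+R),$$

where $\Phi,\Psi\in\mathbb R^{r\times p}$ and $R$ has orthonormal columns orthogonal to both banks. Flow (1) transports the subspace by the linear equation $x'=G(\tau)x$. Thus $R$ stays fixed, and

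$$\Phi'=a\Lambda\Phi,\quad \Psi'=b\Lambda\Psi,\quad A=\Phi N\Phi^\top,\quad B=\Psi N\Psi^\top,\quad N=(I+\Phi^\top\Phi+\Psi^\top\Psi)^{-1}. \tag{2}$$

Write $\varphi_j$ and $\psi_j$, for $j\le n:=\min\{r,p\}$, for the singular values of $\Phi$ and $\Psi$.

**Proposition 1 (Necessary near-singularity).** *Let $0<\epsilon<1$, and put*

$$\Omega=\log\det\big(I+\epsilon^{-2}[\Phi(0)^\top\Phi(0)+\Psi(0)^\top\Psi(0)]\big).$$

*If $P(\infty)\in\mathcal M_t$, then*

$$\sum_{j>p-t}\log_+\frac{\varphi_j(0)}{\epsilon^{1+\gamma}}\le C(r+\Omega).$$

*Proof.* Appendix C.

**Proposition 2 (Sufficient near-singularity).** *Let $s<s^\circ$. There are $\delta,\epsilon_0>0$, depending only on $(s,v)$, with the following property. Let $0<\epsilon\le\epsilon_0$, let $t$ be feasible, and put $k=p-t$. Suppose that in some orthonormal bases of $\mathbb R^r$ and $\mathbb R^p$:*

1. *$\Phi(0)$ is diagonal, with its first $k$ diagonal entries in $[\epsilon,2\epsilon]$ and the others in $[0,\delta\epsilon^{1+\gamma}]$;*
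2. *$\|\Psi(0)\|\le2\epsilon$;*
3. *if $t\ge1$, the upper right $k\times t$ block of $\Psi(0)$ has least singular value at least $\epsilon/2$.*

*Then $P(\infty)\in\mathcal M_t$.*

*Proof.* Appendix D.

Appendix E proves Theorem 2 by integrating these two conditions against the law of the start, with $\epsilon=\sqrt{r/d}$.

### 2.4 Geometry and a two-output example

This informal calculation explains $\gamma$; the proofs do not rely on it. Take $r=p=2$, with initial overlaps of order $\epsilon$.

The first plus direction grows at rate $a/M$ and is learned at time $(M/a)\log(1/\epsilon)$. Its minus partner grows at rate $b/M$ until then. Afterwards it grows at the larger rate $b/(v+b)$, because the residual variance of that output has fallen. It reaches order one at time $(M/a)(1+\gamma)\log(1/\epsilon)$.

The partner obtains the second rank unit only if the other plus direction has not already taken it. That direction must therefore start below $\epsilon^{1+\gamma}$. A $2\times2$ standard Gaussian matrix is within $\epsilon^\gamma$ of being singular with probability of order $\epsilon^\gamma$. In general, $\kappa_t$ is the codimension of the rank-$(p-t)$ matrices in $\mathbb R^{r\times p}$.

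## 3 The Learned Shared-Subspace Frontier

**Corollary 1 (Restarts).** *Fix $r,p,s,v$ and let $d\to\infty$. Then $\pi_{t_0}\to1$. If $s<s^\star$ and $2\le p\le2r-2$, this limit exceeds the frontier by*

$$(\lfloor p/2\rfloor-t_0)(2c_1-c_0)>0.$$

*In that case, the number of independent restarts needed to reach the frontier with probability $1/2$ is*

$$\Theta\big(d^{\,\gamma\lfloor p/2\rfloor(r-\lceil p/2\rceil)/2}\big),$$

*with constants depending on $r,s,v$.*

*Proof.* The $\pi_t$ sum to one by Theorem 1, and $\kappa_t\ge1$ for $t>t_0$. For $s<s^\star$, the global minimizers are exactly the points of $\mathcal M_{\lfloor p/2\rfloor}$. Apply Theorem 2. ∎

Theorem 2 also allows $r$ to grow. For $s<s^\star$, even $p=r$ and $d\ge Cr$, it gives a restart count of $(d/r)^{\gamma r^2/8}e^{O(r^2)}$. This exceeds $e^{r^2}$ once $d/r$ is a sufficiently large constant.

The information forgone can be almost all that is attainable. For $2\le p\le r$, the spread limit retains $p(c_0-c_1)\le\frac p2\log(2/b)$ nats. The optimum retains at least $\lfloor p/2\rfloor c_0$ nats, which diverges as $v\to0$.

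Table 2: The formulas at $r=3$ and $s=v=1/4$, the paired regime tabulated in [RF]. Here $\gamma=8/27$. Entries are evaluations, not simulations.

| $p$ | Frontier (nats) | Flow limit as $d\to\infty$ | Order of success probability |
|---|---|---|---|
| 2 | 2.197 | 2.485 | $d^{-8/27}$ |
| 3 | 1.792 | 2.079 | $d^{-4/27}$ |
| 4 | 1.099 | 1.386 | $d^{-8/27}$ |

**Corollary 2 (Widening and pruning).** *Fix $r$, $s<s^\star$ and $2\le p\le2r-2$. Run the flow at rank $p'\in[p,2r]$ from a uniform start. As $d\to\infty$, the probability that its limit contains an optimal rank-$p$ subspace tends to one if $p'\ge r+\lfloor p/2\rfloor$, and to zero otherwise.*

*Proof.* With probability tending to one, the limit meets the minus bank in dimension $\max\{0,p'-r\}$. It also contains the whole plus bank when $p'\ge r$. An optimal rank-$p$ subspace needs $\lfloor p/2\rfloor$ minus directions, and any such directions can be completed to an optimum using the plus bank. ∎

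In particular, an optimal rank-two encoder requires training at width $r+1$. Narrow encoders spread even when the input has no irrelevant directions.

**Proposition 3 (Narrow encoders).** *Let $s<s^\circ$. If $p\le cr$, then $\pi_0\ge1-Ce^{-cr}$ for every $d\ge2r$.*

*Proof.* Appendix F.

A change of schedule removes the obstruction. *Columnwise training* starts from $P_0=0$. At stage $q$, it draws a uniform unit vector $w\in\ker P_{q-1}$ and runs $w'=(I-P)Gw$ with $P=P_{q-1}+ww^\top$. The limit is $P_q$.

**Proposition 4 (Columnwise training).** *Fix $r$, $v$ and $s\ne s^\star$. With probability tending to one as $d\to\infty$, every $P_q$ with $1\le q\le2r$ is a global minimizer at rank $q$.*

*Proof.* Appendix G.

The reason is that a fresh column compares two growth rates: $b/(v+b)$ for completing a pair, and $a/M$ for opening a new output. These rates cross exactly at $s^\star$.

## 4 Related Work and Positioning

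**Landscapes of linear networks.** Under squared loss and standard nondegeneracy assumptions, linear networks have no non-global local minima (Baldi & Hornik, 1989). Bah et al. (2022) study the corresponding flows. Trager et al. (2020) show that bad minima can appear when a rank constraint is combined with other convex losses. Theorem 1 gives the full list of local minima, and the threshold for bad ones, for a tied encoder under information loss.

**Incremental learning.** It is well established that small initial overlaps lead to sequential learning of modes (Saxe et al., 2014; Li et al., 2021; Martin et al., 2026). Ben Arous et al. (2024) show how initial correlations and signal strengths decide the order in which tensor spikes are recovered. The race described in Section 2.4 builds on this picture. Our concern is the probability that the race has an atypical outcome.

**Failure of random initialization.** Bietti et al. (2023) prove global convergence of a Grassmannian flow for multi-index models when the link function is optimized out. They also exhibit high-probability trapping when the link is fixed. Yalçın et al. (2022) construct matrix-completion instances with exponentially small success probability, by perturbing problems with exponentially many symmetric minima. Here there are at most $\lfloor r/2\rfloor+1$ families of minima, and failure comes from their unequal basins.

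**Rare transitions.** Power laws whose exponents are built from expansion and contraction rates also govern rare passages through planar heteroclinic networks with small noise (Bakhtin et al., 2022). This is the closest mechanism we know. Our setting has randomness only in the start, manifolds of saddles, and a dimension that may grow.

### 4.1 Closest prior theorems: inherited and new steps

The model, the two banks, the values $\Delta_t$ and the threshold $s^\star$ are due to [RF]. Lifting a subspace flow to a linear equation is classical for Oja's flow (Yan et al., 1994), where $G$ is constant. Extracting components sequentially is also classical (Sanger, 1989). We use standard theorems on convergence, saddle avoidance and Gaussian matrices, each stated where it is needed.

The new steps are the threshold $s^\circ$, the irreversibility inequality, and the matching outer and inner descriptions of every basin. The main difficulty is that $\Lambda$ depends on the encoder and its values at different times need not commute. Uniformity in $r$ also requires an outer bound that tolerates unusually large initial singular values. The term $\Omega$ in Proposition 1 accounts for them.

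## 5 Discussion, Limitations, and Conclusion

**Limitations.** We treat equal overlap, the population loss and continuous time. Unequal overlaps, finite samples, momentum and derivative-free methods are not covered. The factor $e^{O(r^2)}$ is not determined, so Theorem 2 is informative when $\kappa_t\log(d/r)$ is large compared with $r^2$. For $s<s^\circ$, the typical limit when $d=2r$ and $p=r$ remains open.

**Conclusion.** At fixed $r$ and large $d$, the threshold $s^\star$ describes the optimal encoder and the encoder learned one column at a time. Joint gradient flow spreads on both sides of it. Below $s^\star$, Corollaries 1 and 2 give the exact order of restarts, and the exact width, needed to recover the optimum.

## A Proof of Dimension-Free Stability

The map $P\mapsto G$ is bounded and Lipschitz in operator norm, with constants depending only on $(s,v)$. So is the right side of (1). Gronwall's inequality gives the first claim of Lemma 2.

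For the second claim, put $k=p-t$ and

$$\omega=\max\{1-\lambda_k(A),\ 2-\lambda_t(H)\},$$

omitting the second entry when $t=0$. Weyl's inequality gives $\omega\le2\operatorname{dist}(P,\mathcal M_t)$. We show that conversely

$$\operatorname{dist}(P,\mathcal M_t)\le C\sqrt\omega. \tag{3}$$

We may assume that $\omega$ is small. Let $E$ be a top $k$-dimensional eigenspace of $A$, and let $F$ be a top $t$-dimensional eigenspace of $H$. On each of $QE$, $QF$ and $TF$, the operator $I-P$ has norm at most $\sqrt{\omega/b}$.

The space $QE\oplus TF$ has dimension $p$, so its projector $\widehat P$ satisfies $\|P-\widehat P\|=\|(I-P)\widehat P\|\le C\sqrt\omega$. Every unit $f\in F$ therefore has

$$\operatorname{dist}(f,E)=\|(I-\widehat P)Qf\|\le C\sqrt\omega.$$

Replacing $F$ by its projection onto $E$ gives a point of $\mathcal M_t$ and proves (3).

Now let $Hu=hu$ with $\|u\|=1$, and put $\ell=1/(M-h)$. The vectors $Qu$ and $Tu$ are eigenvectors of $G$, with eigenvalues $a\ell$ and $b\ell$. Set $z_+=(I-P)Qu$ and $z_-=(I-P)Tu$, so that $a\|z_+\|^2+b\|z_-\|^2=2-h$. Equation (1) gives

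$$h'=2a\big(a\ell\|z_+\|^2-z_+^\top Gz_+\big)+2b\big(b\ell\|z_-\|^2-z_-^\top Gz_-\big)\ge2(2-h)\big(b\ell-\|(I-P)G(I-P)\|\big).$$

On $\mathcal M_t$, the last norm is at most $\max\{a/M,\,b/(v+b)\}$. This is less than $b/v$ because $s<s^\circ$. By (3), the eigenvalue $h=\lambda_t(H)$ satisfies $h'\ge c(2-h)$ whenever $\omega$ is below a small constant.

Take that constant below $1-\lambda_*$, so that Lemma 1 controls the other entry of $\omega$. Then $\omega$ decreases to zero, and (3) completes the proof. ∎

## B Proof of the Classification of Local Minima

Gradient trajectories of an analytic function on a compact analytic manifold converge (Łojasiewicz, 1984). For a $C^1$ diffeomorphism, the points whose orbits converge to a linearly unstable fixed point form a null set (Lee et al., 2019). Apply this to the time-one map of (1). Almost every limit is then a critical point with positive semidefinite Hessian. Every local minimizer is such a point too, so we classify these points.

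At a critical point, $P$ commutes with $G$. Take unit eigenvectors $w\in\operatorname{range}P$ and $z\in\ker P$ of $G$, with eigenvalues $g_w$ and $g_z$. Rotating $w$ toward $z$ gives the second derivative

$$g_w-g_z-\tfrac12\operatorname{tr}\big[(\Lambda H_1)^2\big],\qquad H_1=aQ^\top(wz^\top+zw^\top)Q+bT^\top(wz^\top+zw^\top)T.$$

Hence $g_w\ge g_z$, and equality forces $H_1=0$. Since $G\succeq0$ has rank $2r\ge p$, the range of $P$ lies in the span of the two banks.

The eigenspace of $G$ for an eigenvalue $g>0$ is

$$Q\ker(a\Lambda-gI)\oplus T\ker(b\Lambda-gI).$$

The two kernels are orthogonal because $a\ne b$. If $g_w=g_z$, compress $H_1=0$ to the first kernel and take the trace. This yields $z^\top QQ^\top w=0$. The same identity holds when $g_w\ne g_z$, because $QQ^\top$ commutes with $G$.

Thus $P$ commutes with $QQ^\top$, and $P=QAQ^\top+TBT^\top$ with $A$ and $B$ projectors. Both commute with $\Lambda$, hence with $aA+bB$, and hence with each other. A unit vector $u$ with $Bu=u$ and $Au=0$ would give $g_{Tu}<g_{Qu}$, which is excluded. So $B\preceq A$, and $P\in\mathcal M_t$ for some feasible $t$.

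If $s<s^\circ$, Lemma 2 shows that a neighborhood of $\mathcal M_t$ flows to $\mathcal M_t$. The loss is nonincreasing along the flow, so $\Delta\ge\Delta_t$ on that neighborhood.

If $s>s^\circ$ and $t>t_0$, there is both a paired and an empty output. They give $g_w=b/v<a/M=g_z$, which is excluded. Only the globally optimal family $\mathcal M_{t_0}$ remains. ∎

## C Proof of Necessary Near-Singularity

By (2), the ranks of $\Phi$ and $\Psi$ are constant, so zero singular values can be ignored. For a corresponding left singular vector $u$,

$$(\log\varphi_j)'=a\,u^\top\Lambda u\ge a/M,\qquad (\log\psi_j)'=b\,u^\top\Lambda u\in[b/M,\,b/v]. \tag{4}$$

We use $A\preceq\Phi\Phi^\top$ and $B\preceq\Psi\Psi^\top$, together with

$$\Lambda\preceq\frac IM+CH,\qquad \Lambda\preceq\big((v+b)I-bB\big)^{-1}\preceq\frac I{v+b}+CB. \tag{5}$$

Put $\tau_0=(M/a)\log(1/\epsilon)$ and $\tau_1=(1+\gamma)\tau_0$. Define a reference curve $y$ on the real line by $y(0)=\epsilon$ and

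$$(\log y)'=\begin{cases}b/M,&\tau<\tau_0,\\ b/(v+b),&\tau>\tau_0.\end{cases}$$

The definition of $\gamma$ gives $y(\tau_1)=1$. Consequently $y(\tau)\le e^{-b(\tau_1-\tau)/M}$ for $\tau\le\tau_1$.

**Lemma 3 (Growth of the minus bank).** *Let $\nu_j=\log_+\big(\psi_j(\tau_0)/y(\tau_0)\big)$. Then*

$$\sum_j\nu_j\le C\Omega,\qquad \psi_j(\tau)\le e^{C(1+\nu_j)}y(\tau)\quad\text{for }\tau\le\tau_1.$$

*If $\|\Phi(0)\|,\|\Psi(0)\|\le2\epsilon$, then $\nu_1\le C$.*

*Proof.* Let $Hu=hu$ with $\|u\|=1$. Dropping the term $-2PGP$ from (1) gives

$$h'\le\frac{2(a^2u^\top Au+b^2u^\top Bu)}{M-h}\le\frac{2ah}{M-h}.$$

So an eigenvalue that vanishes stays zero, and otherwise $(\log h-h/M)'\le2a/M$. For $\tau\ge0$, each ordered eigenvalue therefore satisfies $h_i(\tau)\le\min\{2,\ 3h_i(0)e^{2a\tau/M}\}$. Since $e^{2a\tau_0/M}=\epsilon^{-2}$, integration gives

$$\int_0^{\tau_0}h_i\,d\tau\le C\log\big(1+h_i(0)/\epsilon^2\big). \tag{6}$$

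We have $H\preceq2(\Phi\Phi^\top+\Psi\Psi^\top)$. Also, $\det(I+K+L)\le\det(I+K)\det(I+L)$ for $K,L\succeq0$. Summing (6) thus yields $\int_0^{\tau_0}\operatorname{tr}H\,d\tau\le C\Omega$.

By (4) and (5), for orthonormal vectors $u_j(\tau)$,

$$\nu_j\le\log_+\frac{\psi_j(0)}\epsilon+C\int_0^{\tau_0}u_j^\top Hu_j\,d\tau.$$

Summing over $j$ proves $\sum_j\nu_j\le C\Omega$. Using $u_1^\top Hu_1\le h_1$ and (6) proves the assertion about $\nu_1$.

The ratio $\psi_j/y$ is nondecreasing before $\tau_0$. After $\tau_0$, the second bound in (5) applies. Hence, for every real $\tau$,

$$\log\frac{\psi_j(\tau)}{y(\tau)}\le\nu_j+C\int_{-\infty}^\tau\min\{1,\psi_j^2\}. \tag{7}$$

Let $\theta$ be the real time at which $\psi_j=1$; it exists by (4). The integral up to $\theta$ is at most $M/(2b)$. If $\theta<\tau_1$, then (7) at time $\theta$ gives

$$1\le Ce^{\nu_j}e^{-b(\tau_1-\theta)/M},$$

so $\tau_1-\theta\le C(1+\nu_j)$. In every case, the integral up to $\tau_1$ is at most $C(1+\nu_j)$. ∎

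*Proof of Proposition 1.* Put $k=p-t$. We may assume $k<n$, since otherwise the sum is empty. The limit has $\operatorname{rank}A=k$, so Lemma 1 forces $\lambda_{k+1}(A(\tau_1))\le\lambda_*$.

Fix $1\le j\le n-k$ and work at time $\tau_1$. Intersect the span of the top $k+j$ right singular vectors of $\Phi$ with the orthogonal complement of the top $j-1$ right singular vectors of $\Psi$. The intersection has dimension at least $k+1$. On it,

$$\frac{\|\Phi\xi\|^2}{\|\xi\|^2+\|\Phi\xi\|^2+\|\Psi\xi\|^2}\ge\frac{\varphi_{k+j}^2}{1+\varphi_{k+j}^2+\psi_j^2}.$$

The nonzero eigenvalues of $A$ are those of $N^{1/2}\Phi^\top\Phi N^{1/2}$. By Courant–Fischer, the right side is at most $\lambda_*$. Together with (4) and Lemma 3, this gives

$$\epsilon^{-1-\gamma}\varphi_{k+j}(0)\le\varphi_{k+j}(\tau_1)\le C\big(1+\psi_j(\tau_1)\big)\le e^{C(1+\nu_j)}.$$

Take $\log_+$ and sum over $j$. ∎

## D Proof of Sufficient Near-Singularity

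Equations (2) and the sets $\mathcal M_t$ are unaffected by the changes of basis in Proposition 2. Split $\Phi=[\Phi_1,\Phi_2]$ into its first $k$ and last $t$ columns, and split $\Psi$ and $R$ likewise. When $t=0$, the second blocks are absent.

Let $\Pi$ project onto $\operatorname{range}\Phi_1$, and put $\Pi^\perp=I-\Pi$. Define

$$\alpha=\|\Pi^\perp\Phi\|,\qquad\beta=\|\Pi^\perp\Psi\|,\qquad m=\sigma_{\min}(\Phi_1),\qquad \zeta=\delta+\epsilon^{2s/M}+\epsilon^\gamma.$$

We work on $[0,\tau_1]$, with constants independent of $\delta$ and $\epsilon$. Equation (2) and Lemma 3 give

$$m\ge\epsilon e^{a\tau/M},\qquad \|\Psi\|\le Cy\le C,\qquad\int_0^{\tau_1}y\le C,\qquad \Pi'=a(\Pi^\perp\Lambda\Pi+\Pi\Lambda\Pi^\perp).$$

We have $\Lambda-I/M=H\Lambda/M$ and $\|N\Phi^\top\|,\|N\Psi^\top\|\le1$. Therefore

$$\|\Pi^\perp(\Lambda-I/M)\|+\|\Pi'\|\le C(\alpha+\beta). \tag{8}$$

**Step 1: the other outputs stay nearly empty.** Differentiation gives

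$$(\Pi^\perp\Phi)'=a(\Pi^\perp-\Pi)\Lambda\Pi^\perp\Phi,\qquad (\Pi^\perp\Psi)'=b\Pi^\perp\Lambda\Psi-\Pi'\Psi.$$

Using (8) and $\beta\le Cy$, we obtain

$$\alpha'\le(a/M+C\alpha+Cy)\alpha,\qquad\beta'\le(b/M+Cy)\beta+C\alpha y.$$

Put $\bar\alpha=\delta e^{-a(\tau_1-\tau)/M}$, so that $\alpha(0)\le\bar\alpha(0)$. As long as $\alpha\le K\bar\alpha$, the first inequality gives $\alpha\le e^{C_1(1+K\delta)}\bar\alpha$ for a fixed constant $C_1>0$. Choose $K=e^{3C_1}$ and $\delta\le1/K$. The bound then persists by continuity, so $\alpha\le C\bar\alpha$ throughout.

Since $a>b$, Gronwall's inequality now gives $\beta\le C(\epsilon e^{b\tau/M}+\bar\alpha)$. A direct calculation shows that $\epsilon e^{b\tau_1/M}=\epsilon^{2s/M}$. Hence

$$\sup_{[0,\tau_1]}(\alpha+\beta)+\int_0^{\tau_1}(\alpha+\beta)\le C\zeta. \tag{9}$$

**Step 2: the minus partners reach constant size.** Let $u\in\operatorname{range}\Pi$ be a unit vector. There is $\xi$ with $\Phi\xi=u$ and $\|\xi\|\le1/m$. The vector $Qu+T\Psi\xi+R\xi$ lies in $\operatorname{range}P$, so

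$$1-u^\top Au=\operatorname{dist}(Qu,\operatorname{range}P)^2\le C/m^2\le Ce^{-2a(\tau-\tau_0)/M}.$$

Also, $u^\top\Lambda u\ge1/(u^\top\Lambda^{-1}u)\ge1/(M-a\,u^\top Au)$. It follows that

$$b\,u^\top\Lambda u\ge(\log y)'-f,\qquad f(\tau)=Ce^{-2a(\tau-\tau_0)/M}\mathbf 1_{\tau>\tau_0},\qquad\int f\le C.$$

For a fixed unit $\xi\in\mathbb R^t$, put $w=\Pi\Psi_2\xi$. By (8), $w'=b\Pi\Lambda w+O\big((\alpha+\beta)y\big)$. Thus

$$(\|w\|/y)'\ge-f\,\|w\|/y-C(\alpha+\beta).$$

Hypothesis 3 gives $\|w(0)\|/y(0)\ge1/2$. By (9), when $\zeta$ is small,

$$\sigma_{\min}\big(\Pi\Psi_2(\tau_1)\big)\ge\tfrac12e^{-C}-C\zeta\ge c. \tag{10}$$

**Step 3: the two groups of columns stay separate.** Put $Z=(\Phi_1^\top\Phi_1)^{-1}\Phi_1^\top\Phi_2$, so that $\Phi_2-\Phi_1Z=\Pi^\perp\Phi_2$. Then $Z(0)=0$, and

$$Z'=2a(\Phi_1^\top\Phi_1)^{-1}\Phi_1^\top\,\Pi\Lambda\Pi^\perp\Phi_2.$$

Hence $\|Z'\|\le C(\alpha+\beta)\alpha/m$. Step 1 gives $\alpha/m\le C$, so (9) yields $\|Z(\tau_1)\|\le C\zeta$.

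**Step 4: comparison with an explicit trajectory.** At time $\tau_1$, put $V_i=Q\Phi_i+T\Psi_i+R_i$ and $E=\Phi_1(\Phi_1^\top\Phi_1)^{-1/2}$. At this time $m\ge\epsilon^{-\gamma}$. The range of $P$ is spanned by the columns of

$$V_1(\Phi_1^\top\Phi_1)^{-1/2}=QE+O(\zeta),\qquad V_2-V_1Z=T\Pi\Psi_2+R_2+O(\zeta).$$

The matrix $[QE,\ T\Pi\Psi_2+R_2]$ has least singular value at least one. So the projector $\widetilde P$ onto its range is within $C\zeta$ of $P(\tau_1)$.

By (10) and a singular value decomposition,

$$\operatorname{range}\widetilde P=\operatorname{range}(QE)\oplus\operatorname{span}\{x_iTu_i+\rho_i:\ i\le t\}.$$

Here $x_i\ge c$, the $u_i$ are orthonormal in $\operatorname{range}E$, and the $\rho_i$ are orthonormal and orthogonal to both banks. The trajectory from $\widetilde P$ keeps this form, with

$$x_i'=\frac{b\,x_i}{v+b/(1+x_i^2)}\ge\frac bM\,x_i.$$

It comes within $\eta/2$ of $\mathcal M_t$ after a time bounded in terms of $(s,v)$. If $\delta$ and $\epsilon_0$ are small enough, the first part of Lemma 2 puts the true trajectory within $\eta$ of $\mathcal M_t$ at that time. The second part completes the proof. ∎

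## E Proof of the Restart Law

**The law of the start.** Realize $\operatorname{range}P(0)$ as the range of a standard Gaussian $d\times p$ matrix. Let $\Xi_+,\Xi_-,\Xi_0$ be its blocks along $Q$, along $T$, and along their orthogonal complement. Then

$$\Phi(0)=\Xi_+(\Xi_0^\top\Xi_0)^{-1/2},\qquad \Psi(0)=\Xi_-(\Xi_0^\top\Xi_0)^{-1/2}.$$

Stack these into a $2r\times p$ matrix $V$. Integrating its conditional Gaussian density against the Wishart law of $\Xi_0^\top\Xi_0$ gives the density

$$\pi^{-rp}\,\frac{\Gamma_p(d/2)}{\Gamma_p(d/2-r)}\,\det(I+V^\top V)^{-d/2},$$

where $\Gamma_p$ is the multivariate gamma function. For $d\ge8r$, the gamma ratio is a product of $rp$ factors in $[d/4,d/2]$.

Set $\epsilon=\sqrt{r/d}$, and let hats denote initial values divided by $\epsilon$. The density of $\widehat V$ is

$$F(\widehat V)=r^{rp}e^{O(r^2)}\det(I+\epsilon^2\widehat V^\top\widehat V)^{-d/2}.$$

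For $D\ge8$, $d\ge Dr$ and $\mu\ge0$,

$$r\mu\ \ge\ d\log(1+r\mu/d)\ \ge\ Dr\log(1+\mu/D)\ \ge\ Dr\big(\log(1+\mu)-\log D\big).$$

Applying this to each eigenvalue of $\widehat V^\top\widehat V$ gives

$$r^{rp}e^{-Cr^2}e^{-r\|\widehat V\|_F^2/2}\ \le\ F(\widehat V)\ \le\ r^{rp}e^{C_Dr^2}e^{-Dr\Omega/2}, \tag{11}$$

where $C_D$ depends only on $D$.

We also need the singular-value Jacobian (Muirhead, 1982). Under the map to ordered singular values, Lebesgue measure on $\mathbb R^{r\times p}$ becomes

$$K_{r,p}\prod_jx_j^{|r-p|}\prod_{i<j}(x_i^2-x_j^2)\,dx,\qquad K_{r,p}=\frac{2^n\pi^{n(r+p)/2}}{\Gamma_n(r/2)\Gamma_n(p/2)}=r^{-rp/2}e^{O(r^2)}. \tag{12}$$

The last estimate follows from $\log\Gamma(x/2)=\frac x2\log r+O(r)$ for $1\le x\le2r$.

Put $k=p-t$ and $q_j=r+p-2j+1$. The polynomial in (12) is at most $\prod_jx_j^{q_j-1}$. Moreover,

$$1\le q_j<3r,\qquad \sum_{j=k+1}^nq_j=(r-k)(p-k)=\kappa_t. \tag{13}$$

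**Upper bound.** Put $L_j=1$ for $j\le k$ and $L_j=\epsilon^\gamma$ for $j>k$. Both $\sum_j\log_+\widehat\varphi_j$ and $\sum_j\log_+\widehat\psi_j$ are at most $\Omega/2$. By Proposition 1, the indicator of the basin of $\mathcal M_t$ is therefore at most

$$e^{C_2r(r+\Omega)}\prod_j\max\{1,\widehat\varphi_j/L_j\}^{-4r}\prod_j\max\{1,\widehat\psi_j\}^{-4r},$$

for a constant $C_2=C_2(s,v)$. Choose $D\ge2C_2$ in (11), so that the density absorbs the factor $e^{C_2r\Omega}$.

Now integrate over $\widehat\Phi$ and $\widehat\Psi$ using (12). The two factors $K_{r,p}$ cancel $r^{rp}$ up to $e^{O(r^2)}$. Each remaining integral satisfies

$$\int_0^\infty x^{q_j-1}\max\{1,x/L\}^{-4r}\,dx\le2L^{q_j}.$$

By (13), $\pi_t\le e^{Cr^2}\epsilon^{\gamma\kappa_t}$.

**Lower bound.** Let $s<s^\circ$. Take $d/r$ large enough that $\epsilon\le\epsilon_0$, and assume $\delta\le1/2$.

For any $l\ge1$, choose $l$ intervals in $[1,2]$, each of length $1/(2l)$, separated by gaps of the same length. Points in the $i$th and $j$th intervals differ by at least $|i-j|/(2l)$. Since $i!\ge(i/e)^i$,

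$$\prod_{i<j\le l}\frac{j-i}{2l}=\prod_{i<l}\frac{i!}{(2l)^i}\ge e^{-Cl^2}.$$

Place the first $k$ singular values of $\widehat\Phi$ in such a system of intervals. Place the other $n-k$ in a second system, scaled by $\delta\epsilon^\gamma/2$. In (12), each factor linking the two groups is at least $1/2$. The second group, including its volume element, is homogeneous of degree $\kappa_t$. So these matrices have volume at least

$$r^{-rp/2}e^{-Cr^2}\epsilon^{\gamma\kappa_t}.$$

For each such $\widehat\Phi$, work in its singular bases. Let $J$ have ones in positions $(i,k+i)$ for $i\le t$, and zeros elsewhere. Because $t\le k$, every $\widehat\Psi$ with $\|\widehat\Psi-J\|\le1/2$ satisfies the hypotheses of Proposition 2. The same interval construction, scaled by $1/4$, shows that this ball has volume at least $r^{-rp/2}e^{-Cr^2}$.

On the resulting set, $\|\widehat V\|_F^2\le Cr$. The lower bound in (11) and Fubini's theorem give $\pi_t\ge e^{-Cr^2}\epsilon^{\gamma\kappa_t}$. ∎

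## F Proof for Narrow Encoders

We use the following estimate (Davidson & Szarek, 2001). With probability at least $1-2e^{-x^2/2}$, an $l\times q$ standard Gaussian matrix has norm at most $\sqrt l+\sqrt q+x$. If $l\ge q$, on the same event its least singular value is at least $\sqrt l-\sqrt q-x$.

Fix a large constant $D$, then a small constant $\alpha\le0.1$, and then $c$. If $p\le cr$, the following statements hold outside an event of probability $Ce^{-cr}$:

- The singular values of the $r\times2p$ matrix $[\Xi_+,\Xi_-]/\sqrt r$ are within $\alpha$ of one.
- If $d\ge Dr$, the singular values of $\Xi_0/\sqrt{d-2r}$ lie in $[0.9,1.1]$.
- If $d<Dr$, then $\|\Xi_0\|\le3\sqrt{Dr}$.

When $d\ge Dr$, Proposition 2 applies with $t=0$ and $\epsilon=\frac23\sqrt{r/(d-2r)}$.

Suppose instead that $d<Dr$. Rotate the basis of $\mathbb R^p$ so that $\Xi_0$ has orthogonal columns. Then $P(0)$ is within $C\alpha$ of the projector onto

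$$\operatorname{span}\{Qu_i+T\widetilde u_i+\rho_i:\ i\le p\}.$$

Here the $2p$ vectors $u_i,\widetilde u_i$ are orthonormal. The $\rho_i$ are mutually orthogonal, are orthogonal to both banks, and have norm at most $3\sqrt D$; they may be zero.

The trajectory from this projector is spanned by the vectors $x_iQu_i+y_iT\widetilde u_i+\rho_i$, with $x_i(0)=y_i(0)=1$. Writing $S_i=x_i^2+y_i^2+\|\rho_i\|^2$, we have

$$(\log x_i)'=\frac a{M-ax_i^2/S_i},\qquad(\log y_i)'=\frac b{M-by_i^2/S_i}.$$

While $x_i\ge y_i$, we have $(\log(x_i/y_i))'\ge(a-b)/M$, so this ordering persists. Also, $(\log x_i)'\ge a/M$. The reference trajectory therefore comes within $\eta/2$ of $\mathcal M_0$ in a time depending only on $s,v,D$. For sufficiently small $\alpha$, Lemma 2 gives $P(\infty)\in\mathcal M_0$. ∎

## G Proof for Columnwise Training

There are only $2r$ stages. It is enough to show that if $P_{q-1}$ is optimal, then $P_q$ is optimal with probability tending to one. Constants in this appendix may depend on $r$.

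**The fastest direction is an optimal extension.** By Theorem 1, $P_{q-1}$ is either zero or a point of the optimal family at rank $q-1$. Let $K$ be the part of the span of the banks orthogonal to its range, and put $G_0=G(P_{q-1})$. On $K$, the eigenvalues of $G_0$ are:

- $b/(v+b)$, on minus directions of single outputs;
- $a/M$, on plus directions of empty outputs;
- $b/M$, on minus directions of empty outputs.

The first two compare as follows:

$$\frac b{v+b}>\frac aM\iff(v+b)^2>vM\iff s<s^\star.$$

Since $s\ne s^\star$, the top eigenspace $\mathcal E\subseteq K$ is of a single type. For $s<s^\star$, it completes a pair whenever a single output exists, and otherwise opens an empty output. For $s>s^\star$, it opens an empty output whenever one exists, and otherwise completes a pair. In every case, $P_{q-1}+ee^\top$ is optimal for each unit $e\in\mathcal E$.

Let $g_1$ be the top eigenvalue, and let $g_2<g_1$ bound the others.

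**The new column follows that direction.** Write $w\propto\xi+\rho$, where $\xi\in K$ and $\rho$ is a fixed unit vector orthogonal to both banks. Then

$$\xi'=G_0\xi+\mathcal R(\xi),$$

where $\mathcal R(\xi)$ is the projection of $(G-G_0)\xi$ onto $K$. The map $\mathcal R$ is smooth, with derivative $O(\|\xi\|^2)$ on bounded sets. It maps $\mathcal E$ into itself, because a column with $\xi\in\mathcal E$ changes $H$ only along the corresponding output direction.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\mathcal E$, and put $\chi=\|\xi_\perp\|/\|\xi\|$. Fix $L>1$. We have $G\succeq G_0$, so while $\|\xi\|\le L$,

$$\|\xi_\perp\|'\le(g_2+C_L\|\xi\|^2)\|\xi_\perp\|,\qquad(\log\|\xi\|)'\ge\max\{b/M,\ g_1(1-\chi^2)\}. \tag{14}$$

As $d\to\infty$, the vector $\sqrt d\,\xi(0)$ converges in law to a standard Gaussian vector $z$ on $K$. For each fixed $\theta$, the vector $\sqrt d\,\xi(\theta)$ then converges in law to $e^{\theta G_0}z$. Given $\alpha>0$, choose $\theta$ large and then $d$ large. With probability at least $1-\alpha$, we have $\chi(\theta)\le\alpha$ and $\|\xi(\theta)\|\le1$.

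By (14), $\|\xi\|$ eventually reaches $L$, and $\int\|\xi\|^2\le C_L$ up to that time. While $g_1(1-\chi^2)\ge g_2$, it also gives $\chi'\le C_L\|\xi\|^2\chi$. For sufficiently small $\alpha$, continuity therefore shows that $\chi\le C_L\alpha$ until $\|\xi\|=L$. At that time, the loss is within $C/L+C_L\alpha$ of the global minimum.

**The limit is exactly optimal.** The loss is analytic on the unit sphere of $K\oplus\operatorname{span}\rho$. Up to isometry, this function depends neither on $d$ nor on the choice of optimal $P_{q-1}$. By the Łojasiewicz gradient inequality and compactness, it has finitely many critical values and its gradient trajectories converge.

Choose $L$ large and then $\alpha$ small, so that the loss falls below every non-minimal critical value. The limit $P_q$ is then a global minimizer. Since $\alpha$ can be taken arbitrarily small, the proposition follows. ∎
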